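# Communication Exponents of Consensus+Innovations Stochastic Optimization: With Signed Step-Sizes, Zeroth Order Beats First Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sahu, Jakovetic, Bajovic and Kar gave distributed zeroth and first order recursions whose mean square error (MSE) decays with the number of transmissions at exponents approaching $8/9$ and $4/3$. They attributed the gap to the bias of zeroth order gradient estimates. We determine how far these exponents can be raised, at order-optimal computational rates, by redesigning only the scalar parameter sequences for a prescribed horizon $k$. The network, dimension and condition number are fixed. The costs are strongly convex with $p$ Lipschitz derivatives, and all nodes use the same deterministic step-sizes.

For the first order recursion, $\Theta(k^{1/(2p)})$ transmissions per node are necessary and sufficient for MSE $O(1/k)$ when step-sizes may have either sign. The lower bound covers every communication rule that preserves the network average. The zeroth order recursion, with step-sizes of both signs, attains its optimal MSE $O(k^{-p/(p+1)})$ with $O(k^\delta)$ transmissions for every $\delta>0$. The first order recursion with bounded step-sizes needs polynomially many transmissions even to match this larger error. Negative steps are essential: without them, the zeroth order exponent is at most $2p$ already in dimension one, and this value is attained for $p\le2$.

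## I. Introduction

Consider $N$ networked nodes that minimize the sum of their strongly convex costs from noisy local information. In a consensus+innovations recursion, each node stores one vector. It moves this vector along a local gradient estimate and occasionally mixes it with the vectors of its neighbors. Between transmissions, every node drifts toward its own minimizer, which limits how rarely the nodes can communicate.

Sahu et al. [1] measure this limitation by a *communication exponent*. This is a number $\gamma$ such that the MSE is $O(\mathcal C_k^{-\gamma})$ after $\mathcal C_k$ transmissions per node, while remaining order-optimal in the number $k$ of iterations. They obtain every exponent below $4/3$ with noisy gradients, and every exponent below $8/9$ with noisy function values and Lipschitz Hessians. For smoothness of degree $p$, they indicate the zeroth order exponent $4p/(3p+3)$. They conclude that bias makes the zeroth order method less communication-efficient.

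**Contributions.** We keep the recursions of [1], including their three-point gradient estimate with Gaussian directions. We optimize the step-sizes, smoothing radii, link weights and activation probabilities for a prescribed horizon. The resulting exponents are as follows.

| Recursion | Reference [1] | Best with nonnegative steps, $p\le2$ | Best with real steps, any $p$ |
|---|---|---|---|
| Zeroth order | $8/9$ for $p=2$ | $2p$ (converse for $d=1$) | unbounded |
| First order | $4/3$ | $2p$ | $2p$ |

With positive steps, under the respective assumptions of [1], the exponent $8/9$ thus becomes $4$ and $4/3$ becomes $2$. With signed steps, the zeroth order recursion is the better one at every degree of smoothness. For bounded step-sizes, this remains true when both recursions have the same query budget and target error.

The reason is that a biased estimate is the gradient of a smoothed cost. Opposite steps at two smoothing radii cancel the local drift and retain the fine structure of the cost, so a node can process that structure without communicating. The first order recursion has no such cancellation. Its local steps nearly conserve a quantity that each transmission can change only slightly.

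**Brief literature review.** The first order recursion belongs to the family of decentralized and local SGD methods. For heterogeneous strongly convex costs, the best general guarantee that we know in this family is that of Koloskova et al. [3]. Up to logarithms, it gives error $1/k+1/\mathcal C_k^2$, hence exponent $2$. The lower bounds for these methods in [3]–[6] concern a fixed mixing matrix or periodic averaging, with positive step-sizes. We exceed exponent $2$ for every $p\ge2$, and our matching lower bound allows all real step-size sequences and adaptive, nonlinear mixing. We know of no earlier result giving the zeroth order recursion an unbounded exponent.

Methods that store more can communicate less. For example, mini-batch SGD accumulates gradients at a frozen point and needs only logarithmically many rounds for fixed condition number; see [4]. Our lower bounds do not apply to such methods.

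The closest constructions are symmetric orderings for incremental methods. Rajput et al. [7] use them on quadratics. Shaw and Whalley [8] interpret them as Strang splitting and obtain fourth order MSE bias with momentum. Mangold et al. [9] reduce the bias of local SGD by extrapolating between two runs.

We borrow several tools. High order splitting with negative times is due to Yoshida and Suzuki [10]–[12]. Reflection about the consensus subspace appears in FedSplit [13], and factored Laplacian polynomials appear in finite-time consensus [14]. Smoothing is used to save communication in [15]. Our nested splitting is inspired by multiple time stepping [16] and multilevel telescoping [17]. Negative steps are used for a different purpose in [18].

**Paper organization.** Section II gives the model and Section III the results. Sections IV and V contain the zeroth and first order proofs. Section VI concludes.

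**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\mathbf J=\mathbf 1\mathbf 1^\top/N$. For a Lipschitz vector field $G$ and $h\in\mathbb R$, $e^{-hG}$ is the time-$h$ flow of $\dot{\mathbf x}=-G(\mathbf x)$. The letter $K$ denotes a sufficiently large constant that may change between occurrences. It may depend on the model parameters and on $\delta$, but not on $k$ or on the instance.

## II. Model and the algorithms

Fix a connected undirected graph on $N\ge2$ nodes, with neighborhoods $\Omega_i$ and Laplacian $\overline{\mathbf R}$. The nodes seek the minimizer $\mathbf x^\star\in\mathbb R^d$ of $\sum_i f_i$. Fix an integer $p\ge1$ and constants $0<\mu<L$ and $M,B,\nu,\sigma>0$.

**Assumption 1.** Each $f_i$ is $\max\{p,2\}$ times continuously differentiable, with
$$\mu\mathbf I\preceq\nabla^2f_i\preceq L\mathbf I,\qquad \|\nabla f_i(0)\|\le B.$$
For $2\le j\le p$, the derivative $\nabla^jf_i$ is $M$-Lipschitz.

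The first and zeroth order theorems of [1] correspond to $p=1$ and $p=2$, respectively.

*Communication scheme.* Independently across nodes and iterations, $\psi_{i,t}$ equals $\rho_t$ with probability $\zeta_t$ and is zero otherwise. Starting from $\mathbf x_i(0)=0$, the nodes run
$$\mathbf x_i(t+1)=\mathbf x_i(t)-\sum_{j\in\Omega_i}\psi_{i,t}\psi_{j,t}\big(\mathbf x_i(t)-\mathbf x_j(t)\big)-\alpha_t\widehat{\mathbf g}_i(t),\qquad 0\le t<k.\tag{1}$$

### A. Zeroth Order Optimization

Let $\mathbf x=\mathbf x_i(t)$ and $c_t\in(0,1]$. Each node draws a fresh independent $\mathbf z\sim\mathcal N(0,\mathbf I_d)$ and uses
$$\widehat{\mathbf g}_i(t)=\frac{4f_i(\mathbf x+c_t\mathbf z/2)-3f_i(\mathbf x)-f_i(\mathbf x+c_t\mathbf z)+v_i(t)}{c_t}\,\mathbf z,\tag{2}$$
where $v_i(t)$ is the combined noise of the three queries.

### B. First Order Optimization

Here $\widehat{\mathbf g}_i(t)=\nabla f_i(\mathbf x_i(t))+\mathbf u_i(t)$. For both oracles we use the noise model of [1].

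**Assumption 2.** Conditionally on the past, and on the current directions in the zeroth order case, the noise $v_i(t)$ or $\mathbf u_i(t)$ has mean zero and second moment at most $\nu\|\mathbf x_i(t)\|^2+\sigma^2$.

### C. Schedules and Communication Cost

An *instance* consists of costs and noises satisfying Assumptions 1 and 2. A *schedule* is a deterministic choice of $(\alpha_t,c_t,\rho_t,\zeta_t)_{t<k}$. It may depend on $k$ and the model parameters, but not on the instance. Its error and per-node communication cost are
$$\varepsilon_k^2=\sup_{\text{instances}}\max_i\mathbb E\|\mathbf x_i(k)-\mathbf x^\star\|^2,\qquad \mathcal C_k=\sum_{t<k}\zeta_t.$$
Our schedules have $\zeta_t\in\{0,1\}$. Their weights $\rho_t^2$ are graph-dependent constants that need not be small.

The lower bounds hold for a larger class. A *conservative scheme* has the form
$$\mathbf x_i(t+1)=\mathbf x_i(t)-\alpha_t\widehat{\mathbf g}_i(t)+\mathbf m_i(t),\qquad\sum_i\mathbf m_i(t)=0,\qquad \mathbf x_i(0)=0.\tag{3}$$
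The sequences $\alpha_t,c_t$ are chosen as before. The corrections $\mathbf m_i(t)$ are arbitrary square-integrable random vectors. They may depend on everything observed through iteration $t$, and even on the costs themselves. We define $\varepsilon_k$ as above and charge for each nonzero correction:
$$\mathcal D_k=\sup_{\text{instances}}\frac1N\sum_{i,t}\mathbb P(\mathbf m_i(t)\ne0).$$
Recursion (1) is conservative, with $\mathcal D_k\le\mathcal C_k$.

## III. Convergence rates: Main results and their interpretation

### A. Main Results: Zeroth Order Optimization

**Theorem III.1.** Let Assumptions 1 and 2 hold, and use the estimate (2).

1. For every $\delta>0$ and every $k\ge1$, there is a schedule with $\alpha_t\in[-1,1]$ such that
$$\varepsilon_k^2\le Kk^{-p/(p+1)},\qquad \mathcal C_k\le Kk^\delta.$$
2. If $p\le2$, there is a schedule with $\alpha_t\ge0$ that has the same error bound and $\mathcal C_k\le Kk^{1/(2p+2)}$.
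3. If $d=1$, every conservative scheme with $\alpha_t\ge0$ satisfies $\varepsilon_k^2\ge K^{-1}(1+\mathcal D_k)^{-2p}$, whatever the value of $k$.

The rate $k^{-p/(p+1)}$ is the classical optimal rate with noisy function values [2]. Part 1 therefore gives arbitrarily large communication exponents with no loss in the computational rate.

### B. Main Results: First Order Optimization

**Theorem III.2.** Let Assumptions 1 and 2 hold, and use the first order estimate.

1. For every $k\ge1$, there is a schedule with $\alpha_t\in[-1,1]$ such that
$$\varepsilon_k^2\le K/k,\qquad\mathcal C_k\le Kk^{1/(2p)}.$$
For $p\le2$, its step-sizes are nonnegative.
2. Every conservative scheme, with arbitrary real step-sizes, satisfies
$$\varepsilon_k\ge K^{-1}\Big[(1+\mathcal D_k)\big(1+\varepsilon_k\sqrt k\big)^{\vartheta}\Big]^{-p}\tag{4}$$
with $\vartheta=1$. In particular, $\varepsilon_k^2=O(1/k)$ forces $\mathcal D_k=\Omega(k^{1/(2p)})$.
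3. For each $A>0$, there are $\vartheta<1$ and $K$, depending only on $A$ and the model parameters, such that (4) holds whenever all $|\alpha_t|\le A$. For such schemes, even $\varepsilon_k^2=O(k^{-p/(p+1)})$ forces
$$\mathcal D_k=\Omega\big(k^{(1-\vartheta)/(2p+2)}\big).$$

Theorems III.1(1) and III.2(3) separate the two recursions at equal error and equal order of query budget. The separation concerns these recursions, in which the first order oracle is queried at the iterate itself. It does not say that function values are more informative than gradients.

**Remark III.3.** The exponent $4/3$ is optimal for the power-law activations of [1]. A correction requires two active neighbors, so $\mathcal D_k\le N\sum_{t<k}\zeta_t^2$. Let $p=1$ and $\zeta_t=\zeta_0(t+1)^{-s}$, with $\zeta_0,s$ fixed. By part 2, MSE $O(1/k)$ forces $s\le1/4$, and hence $\mathcal C_k=\Omega(k^{3/4})$. This holds for every choice of step-sizes and weights.

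## IV. Proof of the main result: Zeroth order optimization

We first show that recursion (1) can follow a composition of flows at a bounded communication cost. We then build an accurate composition from several smoothing radii. Finally, we prove the lower bound. Lemmas IV.1–IV.3 and IV.5 apply to both oracles.

In the upper bounds we may assume that $k$ is large, since the idle schedule has error at most $B/\mu$.

### A. Following compositions of flows

**Lemma IV.1.** There are $\gamma_1,\dots,\gamma_m>0$, with $m\le N$, such that $\prod_j(\mathbf I-\gamma_j\overline{\mathbf R})=2\mathbf J-\mathbf I$.

*Proof.* Let $\lambda_1,\dots,\lambda_{m-1}$ be the distinct positive eigenvalues of $\overline{\mathbf R}$. Put
$$Q(\lambda)=\prod_j(1-\lambda/\lambda_j),\qquad P(\lambda)=(2-A\lambda)Q(\lambda)-1,\qquad A>0.$$
Then $P(0)=1$ and $P(\lambda_j)=-1$, so $P(\overline{\mathbf R})=2\mathbf J-\mathbf I$ by connectivity.

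As $A\to\infty$, $P/A$ tends to $-\lambda Q(\lambda)$, which has $m$ simple real roots. For large $A$, all $m$ roots of $P$ are therefore real. They are positive because $P\ge1$ on $(-\infty,0]$. Take their reciprocals. ∎

Stack the iterates in $\mathbf x\in\mathbb R^{Nd}$. By the lemma, at most $N$ iterations with $\alpha_t=0$, $\zeta_t=1$ and $\rho_t^2=\gamma_j$ apply the orthogonal reflection $\mathbf S=(2\mathbf J-\mathbf I)\otimes\mathbf I_d$. Define
$$F(\mathbf x)=\sum_if_i(\mathbf x_i),\quad \mathbf x^o=\mathbf 1\otimes\mathbf x^\star,\quad\Delta(\mathbf x)=\|\mathbf x-\mathbf x^o\|,\quad G^S(\mathbf x)=\mathbf SG(\mathbf S\mathbf x).$$
The field $U=\nabla F+(\nabla F)^S$ is the gradient of the $2\mu$-strongly convex function $F(\mathbf x)+F(\mathbf S\mathbf x)$. Also, $U(\mathbf x^o)=2(\mathbf J\otimes\mathbf I_d)\nabla F(\mathbf x^o)=0$. Hence
$$\Delta(e^{-hU}\mathbf x)\le e^{-2\mu h}\Delta(\mathbf x),\qquad h\ge0.\tag{5}$$

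Call the conditional mean of the stacked gradient estimate its *mean field*. For the first order oracle it is $\nabla F$. For (2), Gaussian integration by parts gives
$$T_c(\mathbf x)=\mathbb E\big[2\nabla F(\mathbf x+c\mathbf z/2)-\nabla F(\mathbf x+c\mathbf z)\big].$$
Every mean field is $3L$-Lipschitz and has norm at most $K$ at $\mathbf x^o$. The deviation $\boldsymbol\xi$ of the estimate from its mean satisfies
$$\mathbb E[\|\boldsymbol\xi\|^2\mid\text{past}]\le K\Lambda\,(1+\Delta(\mathbf x)^2).\tag{6}$$
Here $\Lambda=1$ in the first order case. In the zeroth order case, $\Lambda=c_{\min}^{-2}$, where $c_{\min}$ is the smallest radius used. This follows from Assumption 2 and the bound $|f_i(\mathbf x+c\mathbf z)-f_i(\mathbf x)|/c\le\|\nabla f_i(\mathbf x)\|\|\mathbf z\|+Lc\|\mathbf z\|^2/2$.

A *word* is a composition $\Phi_h=e^{-hG_m}\circ\dots\circ e^{-hG_1}$ in which each $G_s$ has the form $G$ or $G^S$, for a finite linear combination $G$ of mean fields. It has *bounded size* if $m$, the numbers of terms and the absolute values of the coefficients are at most a constant.

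**Lemma IV.2.** Fix an integer $q\ge1$. Suppose that a word of bounded size satisfies, on every instance,
$$\Delta(\Phi_h\mathbf x)\le(1-\mu h)\Delta(\mathbf x)+Kh(h^q+\beta)\tag{7}$$
for all $\mathbf x$ and $0<h\le \bar h$, where $\bar h\le1$ and $\beta\ge0$. For every integer $1\le R\le k/(K\Lambda)$, there is a schedule with $|\alpha_t|\le1$, $\mathcal C_k\le KR$ and
$$\varepsilon_k^2\le K\big[(\bar hR)^{-2q}+\beta^2+\Lambda/k\big].$$
Its step-sizes are nonnegative if all coefficients in the word are nonnegative.

*Proof.* To implement $e^{-hG}$ for $G=\sum_l\gamma_lT_{c_l}$, repeat $n$ times a cycle of silent iterations with step-sizes $\gamma_lh/n$ and radii $c_l$. In the first order case, ignore the radii. For $G^S$, also apply $\mathbf S$ before and after. One *round* implements the whole word, using at most $K_0n$ iterations and $K$ transmissions per node. Take $n=\lfloor k/(K_0R)\rfloor\ge\Lambda$, and leave unused iterations idle.

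Consider a round that starts at $\mathbf x$, with $h\le\min\{\bar h,1/K\}$, and write $\Delta=\Delta(\mathbf x)$. After undoing the reflections, its steps have the form
$$X_{t+1}=X_t-\alpha_t\big(T^{(t)}(X_t)+\boldsymbol\xi_t\big).$$
Each $T^{(t)}$ is a mean field or a reflected one, and (6) still holds. Moreover, $\sum|\alpha_t|\le Kh$ and $\sum\alpha_t^2\le Kh^2/n$.

Let $y_t$ be the trajectory with $\boldsymbol\xi_t=0$. By the Lipschitz bounds, it stays within $Kh(1+\Delta)$ of $\mathbf x$, and each cycle differs from the corresponding flow by at most $K(h/n)^2(1+\Delta)$. Its endpoint is therefore within $Kh^2(1+\Delta)/n$ of $\Phi_h\mathbf x$. Next,
$$X_t-y_t=-\sum_{s<t}\alpha_s\boldsymbol\xi_s-\sum_{s<t}\alpha_s\big(T^{(s)}(X_s)-T^{(s)}(y_s)\big).$$
The first sum is a martingale. Thus $Z=\max_t\|X_t-y_t\|_{L^2}$ satisfies
$$Z\le Kh\sqrt{\Lambda/n}\,(1+\Delta+Z)+KhZ,$$
which gives $Z\le Kh\sqrt{\Lambda/n}\,(1+\Delta)$. The first sum has mean zero, and the second has $L^2$ norm at most $KhZ$. The output $X$ of the round consequently satisfies
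$$\|\mathbb EX-\Phi_h\mathbf x\|\le Kh^2\sqrt{\Lambda/n}\,(1+\Delta),\qquad \mathbb E\|X-\mathbb EX\|^2\le Kh^2\frac\Lambda n(1+\Delta^2).$$
By (7), and since $h$ is small,
$$\Delta(\mathbb EX)\le(1-\tfrac34\mu h)\Delta+Kh\big(h^q+\beta+h\sqrt{\Lambda/n}\big).$$
Square this using convexity and add the variance to obtain
$$\mathbb E\Delta(X)^2\le(1-\mu h/2)\Delta^2+Kh\big(h^{2q}+\beta^2+h\Lambda/n\big).\tag{8}$$

In round $s=0,\dots,R-1$, use $h_s=(4q+2)/(\mu(s+s_0))$ with $s_0=\lceil K/\bar h\rceil$. Then
$$\prod_{j=s}^{R-1}(1-\mu h_j/2)\le\Big(\frac{s+s_0}{R+s_0}\Big)^{2q+1}.$$
Iterating (8) bounds the final MSE by $K[(s_0/R)^{2q}+R^{-2q}+\beta^2+\Lambda/(nR)]$. Since $nR\ge k/K$, the lemma follows. ∎

We use the following classical fact [10], [11], [12, Sections II.4–II.5]. For every $q\ge1$, there is a finite list of indices $\iota_s\in\{1,2,3\}$ and real numbers $\tau_s$ such that, for all smooth fields $G_1,G_2,G_3$, the composition
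$$\Sigma_h(G_1,G_2,G_3)=\prod_se^{-\tau_shG_{\iota_s}}$$
has the same Taylor expansion through order $h^q$ as $e^{-h(G_1+G_2+G_3)}$. The coefficients belonging to each index sum to one. For $q\le2$, the Strang product does this with positive coefficients. Higher orders follow from repeated triple-jump composition.

**Lemma IV.3.** Let $G_1,G_2,G_3$ be $K_0$-Lipschitz with sum $G$. Let $|h|\le K_0$ and $g=\max_\iota\|G_\iota(\mathbf x)\|$. The following hold with $K$ depending only on $K_0$, $q$ and the dimension.

(a) All intermediate points of $\Sigma_h\mathbf x$ are within $K|h|g$ of $\mathbf x$, and $\|\Sigma_h\mathbf x-e^{-hG}\mathbf x\|\le Kh^2g$.

(b) If $g\le K_0$ and the derivatives of the fields through order $q-1$ are $K_0$-Lipschitz, then $\|\Sigma_h\mathbf x-e^{-hG}\mathbf x\|\le K|h|^{q+1}$.

*Proof.* Gronwall's inequality gives the displacement bound. Each factor then moves the point by $-\tau_shG_{\iota_s}(\mathbf x)+O(h^2g)$, while the exact flow moves it by $-hG(\mathbf x)+O(h^2g)$. Summation proves (a).

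For (b), mollification reduces the claim to smooth fields with bounded derivatives of orders $1,\dots,q$. Each of the two maps can be written as $y(1,h)$, where $\partial_uy=-hW_u(y)$ and $y(0,h)=\mathbf x$, for a field $W_u$ that is piecewise constant in $u$. Differentiating in $h$ and applying Gronwall's inequality bounds $\partial_h^jy$ by $K$ for $1\le j\le q$. Hence
$$y(1,h)=\mathbf x-h\Gamma(h),\qquad\Gamma(h)=\int_0^1W_u(y(u,h))\,du,\qquad\|\Gamma^{(q)}\|\le K.$$
The two functions $\Gamma$ agree through order $q-1$ at zero, so Taylor's theorem proves (b). ∎

*Proof of Theorem III.1(2).* Let $p\le2$, $q=p$ and $c=k^{-1/(2p+2)}$. Taylor's theorem and $\mathbb E\mathbf z=0$ give $\sup\|T_c-\nabla F\|\le Kc^p$. The flows of $T_c+T_c^S$ and $U$ therefore differ by at most $Khc^p$ at time $h\le1$. The field $T_c$ also inherits the derivative bounds of $\nabla F$.

Take $\Phi_h=\Sigma_h(T_c,T_c^S,0)$. Apply Lemma IV.3(b) when $\Delta(\mathbf x)\le1$ and Lemma IV.3(a) otherwise. This gives
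$$\|\Phi_h\mathbf x-e^{-hU}\mathbf x\|\le Kh^{p+1}+Kh^2\Delta(\mathbf x)+Khc^p.\tag{9}$$
By (5), condition (7) holds with $\bar h=1/K$ and $\beta=c^p$. Apply Lemma IV.2 with $R=\lceil1/c\rceil$ and $\Lambda=c^{-2}$, noting that $R\Lambda=O(k^{3/4})$. ∎

### B. A word with several smoothing radii

Choose $\gamma_1,\dots,\gamma_p$ to solve the Vandermonde system $\sum_l\gamma_l(l/p)^m=\mathbb 1\{m=0\}$ for $0\le m<p$. Put $H_c=\sum_l\gamma_lT_{lc/p}$. Uniformly on $\mathbb R^{Nd}$,
$$\|H_c-\nabla F\|\le Kc^p,\qquad\|\nabla^mH_c\|\le K_mc^{1-m}\quad(m\ge1).\tag{10}$$
For the first bound, expand $\nabla F$ to order $p-1$ in the formula for $T_c$. The coefficients $\gamma_l$ cancel the terms of degrees $1,\dots,p-1$ in $c$. For the second, place one derivative on $\nabla F$ and the other $m-1$ on the Gaussian density.

Fix an integer $\ell\ge2$, let $q=p\ell+1$, and let $r>0$ be small. Constants may depend on $\ell$ but not on $r$. For $0\le j\le\ell$, define
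$$U_j=H_{r^j}+H_{r^j}^S,\qquad V_0=H_1,\qquad V_j=H_{r^j}-H_{r^{j-1}}\quad(j\ge1).$$
With $U_{-1}=0$, we have $U_j=U_{j-1}+V_j+V_j^S$. By (10) and $U(\mathbf x^o)=0$, each $G\in\{U_{j-1},V_j,V_j^S\}$ satisfies
$$\|G(\mathbf x)\|\le K\big(r^{j-1}+\Delta(\mathbf x)\big),\qquad\|\nabla^mG\|\le Kr^{j(1-m)}\quad(1\le m\le q).\tag{11}$$
Thus the fields that vary on fine scales are small near the solution, although the local gradients there need not be small.

Let $\Phi_h^{-1}$ denote the identity map, the superscript being a level index. For $j\ge0$, obtain $\Phi_h^j$ from $\Sigma_h(U_{j-1},V_j,V_j^S)$ by replacing every factor $e^{-\tau_shU_{j-1}}$ with $\Phi^{j-1}_{\tau_sh}$. Each $\Phi_h^j$ is a word whose size is bounded independently of $r$.

**Lemma IV.4.** For $-1\le j\le\ell$ and every $A\ge1$, there is $K$ such that, for $r\le1/K$, $|h|\le Ar^2$ and all $\mathbf x$,
$$\|\Phi_h^j\mathbf x-e^{-hU_j}\mathbf x\|\le K|h|\Big(r^{q-1}+r\,\Delta(\mathbf x)\,\mathbb 1\{\Delta(\mathbf x)>r^j\}\Big).\tag{12}$$

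*Proof.* We use induction on $j$, the case $j=-1$ being trivial. Write $\Delta=\Delta(\mathbf x)$ and $\Sigma_h=\Sigma_h(U_{j-1},V_j,V_j^S)$.

We first compare $\Sigma_h$ with $e^{-hU_j}$. If $\Delta>r^j$, Lemma IV.3(a) and (11) bound their difference at $\mathbf x$ by
$$Kh^2(r^{j-1}+\Delta)\le K|h|r\Delta.$$
If $\Delta\le r^j$, substitute $\mathbf x=\mathbf x^o+r^j\mathbf y$ and put $\widetilde G(\mathbf y)=r^{1-j}G(\mathbf x^o+r^j\mathbf y)$. The time-$h$ flow of $G$ becomes the time-$(h/r)$ flow of $\widetilde G$. By (11), the rescaled fields are bounded by $K$ on the unit ball, and their derivatives of orders $1,\dots,q$ are bounded by $K$ everywhere. Lemma IV.3(b) bounds the difference by
$$Kr^j|h/r|^{q+1}\le K|h|r^{q-1}.$$

We next compare $\Phi_h^j$ with $\Sigma_h$. By Lemma IV.3(a), for small $r$ every intermediate point $\mathbf x'$ of $\Sigma_h\mathbf x$ satisfies
$$\Delta(\mathbf x')\le\Delta+Kr^2(r^{j-1}+\Delta)\le2\max\{\Delta,r^j\}.$$
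Replace the factors one at a time, beginning with the last one applied. Each replacement error is then evaluated at such a point $\mathbf x'$. It is propagated by a word of bounded size, which is a $K$-Lipschitz map.

Apply the induction hypothesis with $A\max\{1,\max_s|\tau_s|\}$ in place of $A$. If $\Delta\le r^j$, then $\Delta(\mathbf x')\le2r^j\le r^{j-1}$, so each error is at most $K|h|r^{q-1}$. Otherwise $\Delta(\mathbf x')\le2\Delta$, and each error is at most $K|h|(r^{q-1}+r\Delta)$. Summing the boundedly many errors proves (12). ∎

*Proof of Theorem III.1(1).* By (10), $\sup\|U_\ell-U\|\le Kr^{p\ell}$. Combine this with (5), (12) and $q-1=p\ell$. For small $r$ and $0<h\le r^2$,
$$\Delta(\Phi_h^\ell\mathbf x)\le(e^{-2\mu h}+Khr)\Delta(\mathbf x)+Khr^{p\ell}\le(1-\mu h)\Delta(\mathbf x)+Khr^{p\ell}.$$
Thus (7) holds with $\bar h=r^2$ and $\beta=r^{p\ell}$. The smallest radius is $r^\ell/p$, so $\Lambda=p^2r^{-2\ell}$. Choose
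$$r=k^{-1/((2p+2)\ell)},\qquad R=\lceil r^{-3}\rceil.$$
Since $\ell\ge2$, we have $R\Lambda=O(k^{7/8})$, and Lemma IV.2 applies. It gives
$$\varepsilon_k^2\le K\big(r^{2q}+r^{2p\ell}+r^{-2\ell}/k\big)\le Kk^{-p/(p+1)},\qquad\mathcal C_k\le Kk^{3/((2p+2)\ell)}.$$
Taking $\ell\ge1/\delta$ completes the proof. ∎

### C. The lower bound for nonnegative step-sizes

Let $d=1$, fix a conservative scheme, and write $\varepsilon=\varepsilon_k$. We may assume $\varepsilon\le1$, as the lower bounds are otherwise immediate. Let $\bar x(t)$ be the network average, and define
$$a=\frac{\mu+L}2,\qquad\Pi_t=\prod_{s=t}^{k-1}(1-a\alpha_s),\qquad w_t=\alpha_t\Pi_{t+1},\qquad\hat\alpha=\min\{|\alpha|,1\}.$$
Then $\Pi_k=1$ and $\Pi_{t+1}-\Pi_t=aw_t$. For $\lambda\in[\mu,L]$, also define
$$\omega_\lambda(\alpha)=\sqrt{(1-\lambda\alpha)^2+\nu\alpha^2/N},\qquad Q_t(\lambda)=\prod_{s=t}^{k-1}\omega_\lambda(\alpha_s).$$
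Since $|1-a\alpha|\hat\alpha\le(1+a)|\alpha|$, we have
$$\omega_a(\alpha)^2\ge(1-a\alpha)^2(1+\kappa\hat\alpha^2),\qquad\kappa=\frac{\nu}{N(1+a)^2}.\tag{13}$$

**Lemma IV.5.** For either oracle and arbitrary real step-sizes,
$$\max_tQ_t(\lambda)\le1+K\varepsilon\sqrt k,\qquad\sum_t|w_t|\hat\alpha_t\le K\varepsilon.$$

*Proof.* Take $f_i(x)=\lambda x^2/2$. Let the noises be independent random signs multiplied by $(\nu x_i(t)^2+\sigma^2)^{1/2}$. The gradient estimates are conditionally independent, with means $\lambda x_i(t)$. Their variances are at least $\nu x_i(t)^2+\sigma^2$; for (2) this uses $c_t\le1$. The corrections cancel in the average, so
$$\mathbb E\bar x(t+1)^2\ge\omega_\lambda(\alpha_t)^2\,\mathbb E\bar x(t)^2+\sigma^2\alpha_t^2/N.$$
Since $\mathbb E\bar x(k)^2\le\varepsilon^2$, it follows that
$$\sum_t\alpha_t^2Q_{t+1}(\lambda)^2\le K\varepsilon^2.\tag{14}$$
We have $|\omega_\lambda(\alpha)-1|\le K|\alpha|$, so $|Q_t-Q_{t+1}|\le K|\alpha_t|Q_{t+1}$. Summation and Cauchy–Schwarz prove the first claim.

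For the second, let $P_t=\prod_{s=t}^{k-1}(1+\kappa\hat\alpha_s^2)$. By (13) and (14), $\sum_tw_t^2P_{t+1}\le K\varepsilon^2$. Moreover,
$$\sum_t\frac{\hat\alpha_t^2}{P_{t+1}}\le\frac{1+\kappa}\kappa\sum_t\Big(\frac1{P_{t+1}}-\frac1{P_t}\Big)\le K.$$
Apply Cauchy–Schwarz once more. ∎

Both lower bounds use the following instances. Fix nonzero $b_1,\dots,b_N$ with $\sum_ib_i=0$ and $a|b_i|\le B/2$. Let $\phi_0$ be smooth and bounded, with bounded derivatives and $\phi_0(0)=1$. For $0<h\le1$, set the oracle noises to zero and take
$$f_i'(x)=a(x-b_i)+\phi(x),\qquad\phi(x)=\theta h^p\phi_0(x/h).\tag{15}$$
For a small constant $\theta>0$, independent of $h$, Assumption 1 holds. The average derivative at zero is $\theta h^p$, so
$$|x^\star|\ge\theta h^p/L.\tag{16}$$

*Proof of Theorem III.1(3).* We show that the nodes spend too little time near zero to respond to $\phi$.

*Step 1: the weights.* Call $t$ long if $\alpha_t>1/a$. By Lemma IV.5, the sum of $|w_t|$ over long $t$ is at most $K\varepsilon$. For any other index $s$, nonnegativity of $\alpha_s$ gives $a|w_s|=|\Pi_{s+1}|-|\Pi_s|$. A run of such indices immediately before a long index $t$ therefore has total absolute weight at most $|\Pi_t|/a\le|w_t|$. The indices followed by no long index have nonnegative weights with sum at most $1/a$. Hence
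$$\sum_{t:\,w_t<0}|w_t|\le K\varepsilon,\qquad\sum_t|w_t|\le K,\qquad\max_t|\Pi_t|\le K.\tag{17}$$

*Step 2: the smoothed perturbation.* Use $\phi_0(s)=(1-s^2)e^{-s^2/2}$ in (15), and put $\chi(x)=h^2/(h^2+x^2)$. With $u=(1+c^2/h^2)^{1/2}$, Gaussian convolution gives
$$\mathbb E\phi(x+cz)=\theta h^pu^{-3}\phi_0\big(x/(uh)\big).$$
Since $|\phi_0(s)|\le K/(1+s^2)$, this has absolute value at most $Kh^p\chi(x)$ for every $c$. The mean field of node $i$ is thus $a(x-b_i)+\phi_t(x)$, where $|\phi_t|\le Kh^p\chi$. Averaging (3) and iterating yields
$$|\mathbb E\bar x(k)|\le Kh^p\,\mathcal O,\qquad\mathcal O=\frac1N\sum_{i,t}|w_t|\,\mathbb E\chi(x_i(t)).\tag{18}$$

*Step 3: the time spent near zero.* Let $\Theta(x)=h\arctan(x/h)$. Then
$$\Theta'(x)=\chi(x)\le\frac1{1+x^2},\qquad|\Theta(x)|\le\frac{\pi h}2,\qquad|\Theta''(x)|\le\frac1{h(1+x^2)}.$$
Consequently,
$$|\Theta(y)-\Theta(x)-\chi(x)(y-x)|\le\frac{K(y-x)^2}{h(1+x^2)}.\tag{19}$$
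To see this, use the bound on $\Theta''$ when $|y-x|\le(1+|x|)/2$, and the other two bounds otherwise.

Take $x=x_i(t)$ and $y=x-\alpha_t\widehat g_i(t)$. We claim that
$$\Big|\mathbb E[\Theta(y)-\Theta(x)\mid\text{past}]-\alpha_tab_i\chi(x)\Big|\le K\alpha_t(h+\hat\alpha_t/h).\tag{20}$$
For $\alpha_t>1$, this follows from the boundedness of $\Theta$ and $\chi$. For $\alpha_t\le1$, apply (19), using $|x\chi(x)|\le h$ and $|\phi_t|\le Kh$. Here $\mathbb E[\widehat g_i(t)^2\mid\text{past}]\le K(1+x^2)$ because the oracle noise is zero.

The increment $\Pi_{t+1}\Theta(x_i(t+1))-\Pi_t\Theta(x)$ equals
$$\Pi_{t+1}[\Theta(y)-\Theta(x)]+aw_t\Theta(x)+\Pi_{t+1}[\Theta(y+m_i(t))-\Theta(y)].$$
The last term vanishes when $m_i(t)=0$, and otherwise has absolute value at most $Kh$. Sum over $t$ and use (17), (20) and Lemma IV.5. Since $b_i\ne0$,
$$\Big|\sum_tw_t\,\mathbb E\chi(x_i(t))\Big|\le Kh\Big(1+\sum_t\mathbb P(m_i(t)\ne0)\Big)+K\varepsilon/h.$$
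Replacing $w_t$ by $|w_t|$ costs at most $K\varepsilon$, by (17). Thus $\mathcal O\le Kh(1+\mathcal D_k)+K\varepsilon/h$.

Finally, $|x^\star|\le\varepsilon+|\mathbb E\bar x(k)|$. Together with (16), (18) and $p\ge1$, this gives
$$\theta h^p/L\le K\varepsilon+Kh^{p+1}(1+\mathcal D_k).$$
Choose $h$ to be a sufficiently small constant multiple of $1/(1+\mathcal D_k)$. Then $\varepsilon\ge h^p/K$. ∎

## V. Proof of the main result: First order optimization

*Proof of Theorem III.2(1).* Take $q=p$ and $\Phi_h=\Sigma_h(\nabla F,(\nabla F)^S,0)$. By Assumption 1 and Lemma IV.3, estimate (9) holds for every $p$, without its last term. Hence (7) holds with $\beta=0$ and $\bar h=1/K$. Apply Lemma IV.2 with $\Lambda=1$ and $R=\lceil k^{1/(2p)}\rceil$. For $p\le2$, all coefficients are nonnegative. ∎

For the lower bounds it suffices to take $d=1$. In higher dimension, add $ax_j^2/2$ in each remaining coordinate, put noise only in the first coordinate, and consider that coordinate alone. We retain the notation of Section IV-C and set $\Pi^*=\max_t|\Pi_t|\ge1$.

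**Lemma V.1.** Every conservative first order scheme satisfies $\varepsilon\ge K^{-1}[\Pi^*(1+\mathcal D_k)]^{-p}$.

*Proof.* Use (15) with $\phi_0$ supported in $[-1,1]$ and $h\le\min\{1,\min_i|b_i|/2\}$. Then $f_i'(b_i)=0$, and $|f_i'|\ge1/K$ on $[-h,h]$.

We introduce a coordinate in which the local gradient flow is linear. If $b_i>0$, let
$$Y_i(x)=\begin{cases}(x-b_i)\exp\Big(-\displaystyle\int_{-\infty}^x\frac{\phi(s)\,ds}{(s-b_i)f_i'(s)}\Big),&x<b_i,\\[2mm] x-b_i,&x\ge b_i.\end{cases}$$
If $b_i<0$, use the first formula for $x>b_i$, with lower limit $+\infty$, and the second for $x\le b_i$.

The exponent is $O(h^{p+1})$, and $Y_i(x)=x-b_i$ outside a fixed bounded interval. Therefore
$$|Y_i(x)-(x-b_i)|\le Kh^{p+1}\qquad\text{for all }x.\tag{21}$$
For $x\ne b_i$, differentiation gives
$$Y_i'f_i'=aY_i,\qquad Y_i''=-\phi'Y_i'/f_i'.\tag{22}$$
Away from $b_i$, the second derivative thus vanishes outside $[-h,h]$ and is bounded by $K$ inside.

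*Local steps.* For all real $x,\alpha$ and $y=x-\alpha f_i'(x)$, we claim that
$$|Y_i(y)-(1-a\alpha)Y_i(x)|\le K|\alpha|\hat\alpha.\tag{23}$$
This is trivial for $x=b_i$, so assume $x\ne b_i$.

If $|\alpha|\le1/(2L)$, then $|y-x|\le|x-b_i|/2$, and the segment from $x$ to $y$ avoids $b_i$. By (22), the expression in (23) is the Taylor remainder $Y_i(y)-Y_i(x)-Y_i'(x)(y-x)$. It vanishes unless the segment meets $[-h,h]$. In that event $|x-b_i|\le K$, so the remainder is at most $K\alpha^2\le K|\alpha|\hat\alpha$.

If $|\alpha|>1/(2L)$, use (21) and the identity
$$(y-b_i)-(1-a\alpha)(x-b_i)=-\alpha\phi(x).$$
They bound the expression by $K(1+|\alpha|)\le K|\alpha|\hat\alpha$. This proves (23).

*Communication.* If $\sum_im_i=0$, then (21) gives
$$\Big|\sum_iY_i(y_i+m_i)-\sum_iY_i(y_i)\Big|\le Kh^{p+1}\,\#\{i:m_i\ne0\}.\tag{24}$$
This holds however large the corrections are.

*A nearly conserved quantity.* Let $I_t=\Pi_tN^{-1}\sum_iY_i(x_i(t))$. By (23) and (24),
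$$|I_{t+1}-I_t|\le K|w_t|\hat\alpha_t+K\Pi^*h^{p+1}\,\#\{i:m_i(t)\ne0\}.$$
By (21) and $\sum_ib_i=0$, we also have $|I_0|\le K\Pi^*h^{p+1}$ and $|I_k-\bar x(k)|\le Kh^{p+1}$. Sum over $t$, take expectations, and use Lemma IV.5 and (16):
$$\theta h^p/L\le\varepsilon+\mathbb E|\bar x(k)|\le K\varepsilon+K\Pi^*(1+\mathcal D_k)h^{p+1}.$$
Neither $\Pi^*$ nor $\mathcal D_k$ depends on the instance. We may therefore choose $h$ to be a sufficiently small constant multiple of $1/(\Pi^*(1+\mathcal D_k))$, which proves the lemma. ∎

*Proof of Theorem III.2(2).* We have $|\Pi_t|\le Q_t(a)\le1+K\varepsilon\sqrt k$ by Lemma IV.5. Substituting this into Lemma V.1 gives (4) with $\vartheta=1$. If $\varepsilon^2=O(1/k)$, then $1+\mathcal D_k=\Omega(k^{1/(2p)})$ follows. ∎

*Proof of Theorem III.2(3).* The function $\log\omega_a-(a/L)\log\omega_L$ is smooth on $\mathbb R$ and vanishes at zero together with its derivative. By this fact and (13), there is $K_1\ge1$ such that, for $|\alpha|\le A$,
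$$\omega_a(\alpha)\le\omega_L(\alpha)^{a/L}e^{K_1\alpha^2},\qquad|1-a\alpha|\le\omega_a(\alpha)e^{-\alpha^2/K_1}.$$
With $\eta=K_1^{-2}$, these inequalities imply
$$|1-a\alpha|\le\omega_a(\alpha)^{1-\eta}\,\omega_L(\alpha)^{\eta a/L}.$$
Take products and apply Lemma IV.5 at both $\lambda=a$ and $\lambda=L$. We obtain
$$\Pi^*\le K(1+\varepsilon\sqrt k)^\vartheta,\qquad\vartheta=1-\eta(1-a/L)<1.$$
Lemma V.1 now gives (4).

If $\varepsilon^2=O(k^{-p/(p+1)})$, then $\varepsilon^{-1/p}=\Omega(k^{1/(2p+2)})$ and $1+\varepsilon\sqrt k=O(k^{1/(2p+2)})$. Rearranging (4) yields the stated bound on $\mathcal D_k$. ∎

## VI. Conclusion

For a prescribed horizon and common deterministic step-sizes of either sign, the first order recursion of [1] has optimal communication exponent $2p$ at the optimal computational rate. The zeroth order recursion attains every finite exponent, because signed steps let it treat different smoothing scales separately.

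These are statements about rates. The constants in Theorem III.1(1) grow rapidly as $\delta\to0$, and we make no claim about performance at practical horizons. We have not determined the exact subpolynomial communication cost of the zeroth order recursion, or the sharp dependence on the graph, dimension and condition number.
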